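# Bayesian Learning with Patient Players: Logarithmically Many Periods Outside ε-Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how convergence of Bayesian learning to ε-Nash equilibrium depends on patience. Players smoothly optimize slightly perturbed payoffs in a repeated finite game with perfect monitoring and stage payoffs in $[0,1]$. We count the periods in which their actual continuation strategies are not an ε-Nash equilibrium. Let $L=1/(1-\delta)$, where $\delta$ is the largest discount factor.

For each ε we construct one profile of priors, independent of payoffs, perturbations and discount factors, under which the expected count is $O(\log L)$. The bound is uniform over stage games and holds from any fixed history. The expected number of forecast errors above ε is bounded independently of $L$. For small ε, no payoff-independent priors improve on the order $\log L$ in the worst case, even if they are tailored to $\delta$.

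We also give a computable trigger strategy such that any prior assigning it positive probability has a history after which a logit player with small noise spends $e^{\Omega(L)}$ expected periods out of equilibrium against a fair coin.

## 1 Introduction

We find the optimal order of the number of periods that payoff-independent Bayesian learning spends outside approximate equilibrium, as a function of the players' horizon $L=1/(1-\delta)$. With smooth optimal behavior, bounded payoffs and a fixed small tolerance, the worst-case answer is $\log L$.

Kalai and Lehrer (1993) prove convergence when priors contain a grain of truth. Nachbar (1997, 2005) and Foster and Young (2001) identify obstacles to finding such priors. Noguchi (2007, 2015) shows that, if payoffs are slightly and smoothly perturbed, a single profile of priors leads almost surely to ε-Nash equilibrium in all stage games. His conclusion concerns the *actual* continuation strategies, including all the learning they would do after a deviation. Thus nobody can eventually gain much by teaching the others. Later positive results include Leike, Taylor and Fallenstein (2016), Norman (2022), Wyeth et al. (2025) and Kang (2026).

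To our knowledge, none of this work determines how learning under payoff-independent priors depends on patience. The dependence matters, because an equilibrium reached after many more than $L$ periods has almost no weight in payoffs. Noguchi's bound on the incentive to influence learning (2007, Lemma 3) becomes small only when his transition phases last at least of order $L^2$ periods. There is also a reason to expect any method to be slow: a patient player can profit by imitating a stubborn type (Fudenberg and Levine 1989, Schipper 2022), and such imitation leads to wars of attrition (Abreu and Gul 2000).

Theorem 1 shows that $O(\log L)$ expected periods nevertheless suffice, for any number of players and any payoffs in $[0,1]$, provided that perturbations are at most $\varepsilon/2$. Theorem 2 gives a matching lower bound for $\varepsilon\le1/50$, using only three games. Theorem 3 concerns logit players with small noise. It shows that positive prior weight on one particular trigger strategy makes the count exponential in $L$ after some fixed history.

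Our construction builds on the search and testing of Foster and Young (2003), which Noguchi brought into the Bayesian model. It also uses delayed reactions, a device known from learning against discounting agents (Amin, Rostamizadeh and Syed 2013, Haghtalab et al. 2022). Here a forecast that passes a test is adopted for exponentially many periods, so teaching soon becomes useless. This creates very large stakes in the tests. We remove the incentive to manipulate them by making forecasts slightly wrong on purpose. A player accepts a test result only after his opponents have subsequently surprised him. He considers this so unlikely that he behaves almost myopically at every discount factor. In actual play he is eventually surprised every time.

Section 2 gives the model and Section 3 the results. Section 4 constructs the priors, and Section 5 proves the upper bound. Sections 6 and 7 treat the lower bounds. Section 8 discusses implications and limitations. The longer proofs are in the appendices.

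## 2 The Model and Concepts

### 2.1 Repeated games and priors

There are $I\ge2$ players. Player $i$ has a finite action set $A_i$ with at least two elements, a stage payoff $u_i:A\to[0,1]$, where $A=\prod_iA_i$, and a discount factor $\delta_i\in[0,1)$. Put
$$L:=\frac1{1-\max_i\delta_i}.$$
Monitoring is perfect. A history of length $t$ is written $h_t$ and is followed by period $t+1$. A strategy $\sigma_i$ maps histories to $\Delta(A_i)$, and $\sigma_h$ denotes the continuation of a profile $\sigma$ after $h$. We use the $\ell_1$ norm on mixed actions.

As in Noguchi (2007), a *prior* of player $i$ is represented by a profile $\rho^i=(\rho^i_j)_{j\ne i}$ of opponents' strategies. We call $\rho^i(h)$ his *forecast*. The prior has *full support* if all its forecasts are completely mixed.

### 2.2 Smooth optimal behavior

A *perturbation* is a continuous, strictly concave function $v_i$ on $\Delta(A_i)$ whose choice function
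$$b_i(q):=\arg\max_{\pi\in\Delta(A_i)}\{\pi\cdot q+v_i(\pi)\},\qquad q\in\mathbb R^{A_i},$$
has completely mixed values and is Lipschitz on bounded sets. This holds under the usual conditions of a continuous negative definite Hessian and a gradient that diverges at the boundary. Symmetry is not required. Write $|v_i|:=\max v_i-\min v_i$. The *logit* perturbation with noise $\tau$ is $\tau$ times entropy.

Let $W_i(h)$ be the maximal expected value, under $\rho^i$, of the unnormalized discounted sum of $u_i+v_i$ after $h$. The *smooth optimal strategy* is given at every history by
$$\sigma_i^*(h)=b_i(Q_i(h)),\qquad Q_i(h)[a_i]:=\sum_{a_{-i}}\rho^i(h)[a_{-i}]\,\big(u_i(a)+\delta_iW_i(h\cdot a)\big).\tag{1}$$
It depends only on $u_i,v_i,\delta_i$ and $\rho^i$.

The *myopic response* to a mixed profile $x$ is $B_i(x):=b_i(u_i(\cdot,x_{-i}))$. Against $x_{-i}$ it earns within $|v_i|$ of the best stage payoff.

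### 2.3 Unsettled histories

A strategy profile is an *ε-Nash equilibrium* if no player can raise his expected unperturbed payoff $(1-\delta_i)\sum_{t\ge1}\delta_i^{t-1}u_i(a^t)$ by more than ε.

**Definition 1.** *A history $h$ is settled if $\sigma^*_h$ is an ε-Nash equilibrium, and unsettled otherwise. Let $K(h)$ be the expected number of unsettled histories on the path that starts at $h$ and follows $\sigma^*$. Put $K:=K(\emptyset)$.*

Convergence in Noguchi's sense means that almost surely only finitely many histories on the path are unsettled. It therefore follows from $K<\infty$. The count is analogous to Kakade's (2003) sample complexity of exploration.

## 3 Main Results

**Theorem 1.** *Fix the action sets and $\varepsilon\in(0,1)$. There is a profile of full-support priors with the following property. For any perturbations with $|v_i|\le\varepsilon/2$ and any history $h$, there is a constant $C$ such that, for all stage payoffs in $[0,1]$ and all discount factors in $[0,1)$:*

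*(1) starting from $h$, the expected number of periods in which some forecast $\rho^i_j$ differs from $\sigma_j^*$ by more than ε, or the current mixed actions are not an ε-Nash equilibrium of the stage game, is at most $C$;*

*(2) $K(h)\le C(1+\log L)$.*

Thus prediction does not become harder with patience. Equilibrium of the repeated game does, as the next theorem shows.

**Theorem 2.** *Fix the action sets, $\varepsilon\le1/50$, and perturbations with $|v_i|\le1/10$. There are three stage games and a number $\Gamma\ge10$ such that, for every common discount factor and every profile of priors used in all three games, one of the games has*
$$K\ge\tfrac12\log_\Gamma L-5.$$
*If players 1 and 2 have two actions each, then $\Gamma=10$.*

The priors in Theorem 2 may depend on the discount factor, the perturbations and the list of three games. Combining the theorems gives the optimal order.

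**Corollary 1.** *Fix the action sets, $0<\varepsilon\le1/50$, and perturbations with $|v_i|\le\varepsilon/2$. As the common discount factor $\delta$ tends to one,*
$$\inf_{\text{priors}}\ \sup_{\text{stage games}}K=\Theta\!\left(\log\frac1{1-\delta}\right).$$

The last result concerns the standard way to make a prior learn a strategy, which is to give that strategy positive probability.

**Theorem 3.** *There are a $2\times2$ stage game and a computable strategy $\psi$ of player 2 with the following property. For every prior of player 1 that gives $\psi$ positive probability, there is a history $h^\circ$ such that, for $\varepsilon\le1/10$, logit noise $\tau\le1/100$, and any prior of player 2,*
$$K(h^\circ)\ge\exp\!\big(L/(20\tau)\big)$$
*for all common discount factors sufficiently close to one. In this game player 2's true strategy is a fair coin.*

The history $h^\circ$ does not depend on $\delta$ or $\tau$, and it has positive probability in actual play. Since Theorem 1 holds from every history, Theorems 1 and 3 separate logarithmic from exponential growth under the same criterion.

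## 4 Prior Belief Formation

Put
$$\eta:=\frac{\varepsilon}{24I},\qquad M:=\lceil 8/\varepsilon\rceil,\qquad D:=8(I+\#A+4).$$
The procedure below uses only observed actions.

### 4.1 Rounds, blocks and attempts

Time is divided into *rounds* of $M$ periods. The last period of a round is its *trial period*, and the others are *ordinary*. Only actions in trial periods affect the procedure.

A *candidate* is a pair $(x,m)$, where $x$ is a completely mixed profile with rational coordinates and $m\ge1/\eta$ is an integer. List all candidates as $c_1,c_2,\dots$, inserting repetitions of $c_1$ so that $m(c_p)\le m(c_1)+p$.

The procedure makes successive *attempts* $r=1,2,\dots$, and an attempt may last forever. Attempt $r$ uses $c_p$, where $2^{p-1}$ is the largest power of two dividing $r$. Thus $c_p$ is used in any $2^p$ consecutive attempts, and the parameter $m_r$ of attempt $r$ is at most $m_1+r$.

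An attempt with candidate $(x,m)$ consists of *blocks* $k=0,1,2,\dots$. Define
$$N_k:=2^km,\qquad n_k:=Dm^2N_k,\qquad \lambda_k:=14n_k+2^{N_k}.$$
Block $k$ has *level* $N_k$ and lasts $n_k$ rounds. Since $m\le N_k$, there is a constant $C_0$, depending only on $D$ and $M$, such that
$$n_{k+1}+n_{k+2}+M\lambda_k\le C_02^{N_k}.\tag{2}$$
For a given block, $f_j$ denotes the empirical distribution of player $j$'s actions in its trial periods.

### 4.2 Trial forecasts and surprises

Fix a pure profile $a^0$. The *default forecast* in period $t$ says that each opponent $j$ plays $a^0_j$ with probability $1-\zeta_t$ and spreads the remainder evenly. The numbers $\zeta_t>0$ are chosen in Section 4.4.

In each block a player is either *on* or *off*.

- If player $i$ is on, he forecasts $x_{-i}$ in the block's trial periods. He is *surprised* if $\|f_j-x_j\|\ge1/m$ for some $j\ne i$.
- If he is off, he uses the default forecast in these periods. He is *surprised* if some $j\ne i$ departs from $a_j^0$ in one of them.

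Everyone is off in block 0. In block $k+1$ of the same attempt, a player is on exactly when he was surprised in block $k$.

### 4.3 Test procedure and calendar

A tested block *passes* if everyone is on and
$$4/m\le\|f_j-x_j\|\le\eta\quad\text{for all }j.$$
The candidate must therefore be nearly right but detectably wrong. A block that passes surprises everyone.

Blocks $1,2,\dots$ are tested until one fails. If block $k$ fails, the attempt runs one more block, $k+1$, which is not tested, and then ends. This lag has two consequences:

**(F1)** At the start of any block, the candidate, index and length of the *next* block are already determined.

**(F2)** If an attempt reaches block $k$, then its blocks $1,\dots,k-2$ have passed.

A *calendar* assigns mixed profiles to some rounds. Initially it is blank. When block $k$ passes, $x$ is entered for the first $\lambda_k$ future rounds that are still blank. Entries are never changed, even when a new attempt begins.

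Each player holds a *copy* of the calendar, initially blank. At the end of a block in which he is surprised, he replaces his copy by the calendar *as it stood at the start of that block*. Otherwise his copy stays as it is. Copies therefore only grow, and their entries agree with the calendar.

In an ordinary period, a player forecasts according to his copy's entry for the current round. If there is no entry, he uses the default.

### 4.4 Constructing the priors

The blocks, statuses, calendar and copies are functions of the history that do not involve $(\zeta_t)$. In period $t$, consider the sum of the current block's level, the number of rounds in the next block, and $M$ times the number of calendar entries. There are finitely many histories of each length, so this sum has a deterministic upper bound $G_t\ge1$. Take $G_t$ nondecreasing and set
$$\zeta_t:=\frac{2^{-t-G_t}}{IG_t}.$$
This defines full-support priors that depend only on ε and the action sets. They are fixed through the end of Section 5.

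### 4.5 Optimal strategies against the priors

Given a strategy profile, call a block *typical* if each $f_j$ is at distance less than $1/(2m)$ from the average mixed action used by $j$ in the block's trial periods.

**Lemma 1.** *Under any strategy profile, and conditional on the history at its start, a block of level $N$ is atypical with probability at most $2^{-4N}$.*

*Proof.* By the Azuma–Hoeffding inequality, the average of $n$ indicators exceeds the average of their conditional means by at least $z$ with probability at most $e^{-2nz^2}$. An $\ell_1$ discrepancy of at least $1/(2m)$ requires an excess of at least $1/(4m)$ on some subset of some $A_j$. With $n=Dm^2N$, a union bound gives $I2^{\#A}e^{-DN/8}\le2^{-4N}$. ∎

The next lemma is the main step. Its constants do not depend on patience.

**Lemma 2.** *Given the perturbations, there are $\ell>0$ and $N_*$ such that, for all stage payoffs, discount factors, players and histories:*

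*(1) $\sigma_i^*(h)$ and every myopic response give each action probability at least $\ell$;*

*(2) in ordinary periods, $\sigma_i^*(h)=B_i(\rho^i(h))$;*

*(3) in trial periods of a block of level $N\ge N_*$,*
$$\|\sigma_i^*(h)-B_i(\rho^i(h))\|\le\frac1{2N}.$$

The idea is that a player's action can affect his own forecasts only through a surprise in a *later* block. When he is on, a surprise at level $N$ affects of order $2^N$ periods, but he assigns it probability at most $2^{-4N}$.

*Proof.* See Appendix A. ∎

## 5 Convergence to ε-Nash Equilibrium

Fix perturbations with $|v_i|\le\varepsilon/2$ and a starting history $h$. Expectations refer to actual play from $h$. The letter $C$ denotes constants that may depend on ε, the action sets, the perturbations and $h$, but not on payoffs or discount factors.

### 5.1 The search stops

**Lemma 3.** *The expected sum of $m_r^3$ over all attempts that are started is at most $C$.*

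*Proof.* See Appendix B. ∎

### 5.2 Few periods are faulty

Call a profile $x$ *sound* if $\|B_j(x)-x_j\|\le2\eta$ for all $j$. An ordinary period is *faulty* if the calendar has an unsound entry for its round. A trial period is *faulty* unless everyone is on in its block, the candidate's profile is sound, and the level is at least $N_*$.

**Lemma 4.** *The expected number of faulty periods is at most $C$.*

*Proof.* See Appendix B. ∎

### 5.3 The calendar soon covers the horizon

For an integer $R\ge1$, call $h_t$ *$R$-covered* if every player's copy has entries for the round containing period $t+1$ and for the following $R$ rounds.

**Lemma 5.** *The expected number of histories that are not $R$-covered is at most $C(1+\log R)$.*

*Proof.* Consider block $k\ge4$ of an attempt. By (F2), blocks $k-3$ and $k-2$ passed. After block $k-3$, the calendar had entries for all of the next $\lambda_{k-3}$ rounds. Everyone was surprised in block $k-2$ and copied these entries.

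Blocks $k-2$, $k-1$ and $k$ together last $14n_{k-3}$ rounds. Hence all copies cover block $k$ and a further $2^{N_{k-3}}=2^{N_k/8}$ rounds.

Uncovered histories thus occur only in blocks with $k\le3$ or $N_k<8\log_2R$. In one attempt these blocks contain at most $15Dm^3+16Dm^2\log_2R$ rounds. Now apply Lemma 3. ∎

### 5.4 Proof of Theorem 1

Consider a period that is not faulty and in which all players forecast according to the same sound profile $x$. By Lemma 2, each player $j$ plays within $\eta$ of $B_j(x)$, and hence within $3\eta$ of $x_j$.

Put $\bar u_i:=\max_{a_i}u_i(a_i,x_{-i})$. Changing one player's mixed action by $z$ in norm changes an expected stage payoff by at most $z/2$. So in this period any action earns player $i$ at most $\bar u_i+3I\eta/2$, whereas $\sigma_i^*$ earns at least $\bar u_i-|v_i|-3I\eta/2$. These bounds differ by
$$|v_i|+3I\eta\le5\varepsilon/8.\tag{3}$$

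This argument applies to period $t+1$ whenever $h_t$ is 1-covered and that period is not faulty. Part (1) follows from Lemmas 4 and 5.

For part (2), let $R:=\lceil L\log(8/\varepsilon)\rceil$, and suppose that $h_t$ is $R$-covered. Let $S$ consist of the ordinary periods among $t+1,\dots,t+R$, together with the first trial period after $t$. The forecasts in these periods, and whether the periods are faulty, are determined by $h_t$. No subsequent deviation can change them.

Player $i$ gives period $s>t$ the weight $w_i(t,s):=(1-\delta_i)\delta_i^{s-t-1}$. We bound his gain from an arbitrary deviation after $h_t$.

- Periods in $S$ that are not faulty contribute at most $5\varepsilon/8$ in total. Indeed, Lemma 2 holds at every history, so the bounds leading to (3) hold both with and without the deviation.
- Each trial period after the first has weight at most the average weight in its round. These periods contribute at most $1/M\le\varepsilon/8$.
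- Periods after $t+R$ contribute at most $\delta_i^R\le\varepsilon/8$.

Only faulty periods in $S$ remain. Thus, if $h_t$ is $R$-covered and unsettled, then along the realized path
$$\sum_i\ \sum_{s>t,\ s\text{ faulty}}w_i(t,s)>\varepsilon/8.$$
For each $s$ and $i$ we have $\sum_{t<s}w_i(t,s)\le1$. Summing over $t$ shows that the number of covered unsettled histories is at most $8I/\varepsilon$ times the number of faulty periods. Lemmas 4 and 5 give $K(h)\le C(1+\log L)$. ∎

## 6 The Logarithm Is Necessary

Two players who can each imitate a stubborn type may have incompatible claims. This obstruction is familiar from reputation and belief-free equilibrium (Abreu and Gul 2000, Hörner and Lovo 2009). We apply it after every history and combine it with a change of measure in the spirit of Lai and Robbins (1985).

### 6.1 Three games

Give each of players 1 and 2 a distinguished action, *demand*. All their other actions count as *yielding*. Any further players have zero payoffs in all three games.

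A *bargainer* receives $1/2$ if he yields. If he demands, he receives $1$ when his counterpart yields and $0$ when his counterpart demands.

A *stubborn* player receives $\theta$ for demanding and $1-\theta$ for yielding, regardless of what others do. His continuation value is constant, so by (1) he always uses the same mixed action, whatever his prior and discount factor. Because $|v_i|\le1/10$, his probability of demanding is at least $0.9$ at $\theta=1$ and at most $0.1$ at $\theta=0$. By continuity, we can choose $\theta$ for each of the two players so that it equals $0.9$.

Let $1/\Gamma$ be the smallest probability of an action in these two stubborn mixtures. Then $10\le\Gamma<\infty$, and $\Gamma=10$ with two actions each.

In game 0, both players are bargainers. In game $j\in\{1,2\}$, player $j$ is a bargainer and his counterpart is stubborn. Write $\mu_j$ and $K_j$ for the law of play and the count in game $j$. Player $j$ uses the same strategy in games 0 and $j$.

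### 6.2 Proof of Theorem 2

For $j=1,2$, let $y_j(h)$ be the expected discounted frequency with which player $j$ demands after $h$ in game $j$. Against the stubborn player, demanding earns $0.1$ and yielding earns $0.5$. At a history settled in game $j$, therefore, $y_j\le\varepsilon/0.4\le1/20$.

Starting from any $h$, the expected number of periods before the first settled history is at most $K_j(h)$. Each has weight at most $1/L$. Hence
$$y_j(h)\le K_j(h)/L+1/20.\tag{4}$$

Now suppose that $h$ is settled in game 0. By switching to his stubborn mixture, the counterpart of player $j$ generates the play of game $j$ and earns $0.95-0.9y_j(h)$. The two bargainers' payoffs never sum to more than $1.5$. Consequently
$$1.9-0.9\big(y_1(h)+y_2(h)\big)\le1.5+2\varepsilon,$$
so $y_1(h)+y_2(h)\ge0.4$. By (4),
$$K_1(h)+K_2(h)\ge0.3L.\tag{5}$$

A stubborn player produces any given sequence of $t$ actions with probability at least $\Gamma^{-t}$. Thus $\mu_j(h_t)\ge\Gamma^{-t}\mu_0(h_t)$. Let $\bar K:=\max\{1,K_0,K_1,K_2\}$. By (5),
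$$2\bar K\ge\sum_{j=1,2}\sum_{h_t}\mu_j(h_t)K_j(h_t)\ge0.3L\,\Gamma^{-t}\,\mu_0(h_t\text{ is settled in game }0).$$
The last probability is therefore at most $7\bar K\Gamma^t/L$.

If $\bar K>L$, the theorem is immediate. Otherwise put $t_0:=\lfloor\log_\Gamma(L/\bar K)\rfloor$. Then
$$\bar K\ge K_0\ge\sum_{t=0}^{t_0}\big(1-7\Gamma^{t-t_0}\big)\ge\log_\Gamma(L/\bar K)-8.$$
Since $\log_\Gamma\bar K\le\bar K$, we get $\bar K\ge\frac12\log_\Gamma L-4$. Finally, $\max_jK_j\ge\bar K-1$. ∎

## 7 Priors with Positive Weight on a Trigger Strategy

We describe the example for Theorem 3. Player 1 can *grab* or *refrain*, and player 2 can be *nice* or *harsh*. Payoffs are
$$u_1=\tfrac15\,\mathbf 1\{\text{grab}\}+\tfrac45\,\mathbf 1\{\text{nice}\},\qquad u_2=0.$$
A logit player 2 tosses a fair coin in every period, so player 1 should always grab.

For $k\ge1$ put $T_k:=2^{4^k}$, and call periods $T_k+1,\dots,2T_k$ the $k$-th *window*. The strategy $\psi$ answers the first grab in window $k$ by being harsh for the next $2^k$ periods. At all other times it tosses a fair coin. Each punishment ends before the next window begins.

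The proof, in Appendix C, finds a history at which the prior is nearly certain of $\psi$. Choose a window whose punishment lasts a few multiples of $L$. The coin imitates all earlier punishments at a cost of only $e^{-O(L)}$ in probability. Player 1 then refrains for $e^{\Omega(L/\tau)}$ periods, during which the coin and $\psi$ are indistinguishable.

Leike and Hutter (2015) construct particular "dogmatic" priors under which fear prevents experimentation. Theorem 3 covers every prior with positive weight on $\psi$ and allows logit experimentation. The choice of history resembles the locking sequences of Blum and Blum (1975).

## 8 Implications for Earlier Results

Schipper (2022) shows that uncoupled rules leading to equilibrium invite strategic teaching. In our model, Theorems 1 and 2 measure how long such incentives must persist. They cannot be eliminated, but they can be confined to logarithmically many expected periods. With a common discount factor, the expected discounted share of unsettled periods is then $O((\log L)/L)$. So almost all of a patient player's payoff comes from settled periods.

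Correct priors can be much slower. Consider the games of Section 6 with two players, $\varepsilon\le1/50$ and $|v_i|\le1/100$. Suppose that each prior puts probability $0.9$ on the opponent's true bargainer strategy and $0.1$ on his stubborn strategy. The bargainers' subjective payoffs sum to at most $1.45$. Imitating stubbornness would give them a total of at least $1.71-0.81(y_1+y_2)$, where $y_j=y_j(\emptyset)$. Each optimizes to within $0.01$, so $y_1+y_2\ge0.29$. By (4), $K_1+K_2\ge L/6$. This is the usual war of attrition, which the priors of Theorem 1 avoid.

The results have three limitations.

First, we optimize the dependence on patience only. The constant in Theorem 1 comes from an exhaustive search and is large. We also bound the number of unsettled periods, not the date of the last one.

Second, Theorem 3 starts from a fixed history. It gives an exponential bound from the beginning of the game whenever that history has probability $e^{-o(L)}$. This holds, for example, if action probabilities at each fixed history stay bounded away from zero as $\delta\to1$. We do not claim it for every prior.

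Third, Noguchi's (2007) priors can also approximately learn any prescribed learnable set, in the sense of weak merging. We do not prove this for our priors. Theorem 3 shows that the guarantee of Theorem 1 is incompatible with giving positive probability to all computable strategies. Whether it is compatible with Noguchi's weaker requirement remains open.

## Appendix A: Proof of Lemma 2

Actions in ordinary periods affect no later forecast. In such a period $W_i(h\cdot a)$ does not depend on $a$. Since $b_i$ is unchanged by adding a constant to every coordinate, (1) gives part (2).

Now let $h$ be followed by a trial period $t_0$, in a block $\beta$ of level $N$. Write $\beta+1$ for the next block in time, which may open a new attempt. Fix player $i$. All probabilities in this appendix are computed from $\rho^i$ and an arbitrary strategy of player $i$, starting at $h\cdot a$.

### A.1 Frozen forecasts

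Define the *frozen forecasts* as follows. Through the end of block $\beta+1$, they equal player $i$'s actual forecasts. Afterwards they use the default in trial periods. In ordinary periods they use the copy that he held during $\beta+1$, with the default where it is blank.

Player $i$'s status and copy during $\beta$ are fixed by $h$. By (F1), so are the candidate, index and length of $\beta+1$. His status and copy during $\beta+1$ depend only on $h$ and on whether his opponents surprise him in $\beta$. This is because the calendar he might copy is the one from the start of $\beta$.

The frozen forecasts are therefore functions of $h$ and the opponents' actions in $\beta$. His forecasts of the remaining actions in $\beta$ are already fixed. So the law of the frozen forecasts depends on $(h,a_{-i})$, but not on $a_i$ or on his later strategy.

### A.2 Actual and frozen forecasts rarely differ

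We claim that the expected total number of periods in which the two forecasts differ is at most $C_12^{-N}$, where $C_1:=2C_0+1$.

Every difference is caused by a surprise in some block $\gamma\ge\beta+1$. Such a surprise can put him on in the next block and can add entries to his copy. Define its *cost* as the number of trial periods in which it puts him on, plus $M$ times the number of entries it adds. The number of differences is at most the total cost.

Suppose that he is on in block $k$ of some attempt. He was surprised in block $k-1$, so his copy is the calendar from the start of that block. A surprise in block $k$ thus adds at most $\lambda_{k-1}$ entries, and by (2) it costs at most $C_02^{N_k}$. Under his prior the opponents use $x_{-i}$ in this block's trial periods. By Lemma 1, the surprise has probability at most $2^{-4N_k}$, conditional on the start of the block.

Call a maximal run of consecutive on-blocks, from $\beta+1$ onward, a *spell*. A spell lies within one attempt, because block 0 is always off. Conditional on starting in block $k$, its expected cost is at most
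$$\sum_{k'\ge k}C_02^{-3N_{k'}}\le C_02^{-N_k}.$$
A spell starting in $\beta+1$ belongs to the same attempt as $\beta$, so it contributes at most $C_02^{-N}$.

Every other spell follows a surprise in an off-block $\gamma\ge\beta+1$. That surprise requires an opponent to depart from $a^0$ in a trial period $t>t_0$ of $\gamma$. Such a departure has conditional probability at most $I\zeta_t$. The surprise costs at most $G_t$, and the following spell costs at most $C_0$ in expectation. Since $G_t\ge G_{t_0}\ge N$, these contributions total at most
$$\sum_{t>t_0}I\zeta_t(G_t+C_0)\le(1+C_0)\sum_{t>t_0}2^{-t-G_t}\le(1+C_0)2^{-N}.$$
This proves the claim.

### A.3 Continuation values

For a forecast $z$, let $\phi(z):=\max_\pi\{u_i(\pi,z)+v_i(\pi)\}$. Any two values of $\phi$ differ by at most one. Let $\Phi(h,a_{-i})$ be the expected discounted sum of $\phi$ over the frozen forecasts after $h\cdot a$. By A.1, it does not depend on player $i$'s behavior.

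Under any strategy, his expected perturbed payoff is at most the expected discounted sum of $\phi$ over his actual forecasts. Equality holds for the strategy that always plays the myopic response. By A.2, under every strategy this sum is within $C_12^{-N}$ of $\Phi(h,a_{-i})$. Hence
$$|W_i(h\cdot a)-\Phi(h,a_{-i})|\le C_12^{-N},$$
whatever $\delta_i$ is. Substituting in (1) gives
$$\sigma_i^*(h)=b_i\big(u_i(\cdot,\rho^i(h))+e\big),\qquad\|e\|_\infty\le C_12^{-N}.$$

All relevant arguments of $b_i$ lie in the compact box $[-C_1,1+C_1]^{A_i}$. On these boxes, the coordinates of the functions $b_i$ have a common lower bound $\ell>0$. This proves part (1). The functions also have a common Lipschitz constant $\Lambda$ from the maximum norm to $\ell_1$. Choose $N_*$ so that $\Lambda C_12^{-N}\le1/(2N)$ for all $N\ge N_*$. This proves part (3). ∎

## Appendix B: Proofs of Lemmas 3 and 4

Call a block *reliable* if it is typical under $\sigma^*$ and its level is at least $N_*$. By Lemma 2, a reliable block in which everyone is on satisfies
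$$\|f_j-B_j(x)\|\le1/m\quad\text{for all }j.\tag{6}$$

### B.1 Proof of Lemma 3

Fix an integer $m\ge N_*$ with $6/m\le\eta\ell/2$. For any stage payoffs, Brouwer's theorem gives a mixed profile $x^\circ$ with
$$x^\circ=(1-\eta/4)B(x^\circ)+(\eta/4)a^0.$$
By Lemma 2(1), for every $j$,
$$\|B_j(x^\circ)-x^\circ_j\|=(\eta/4)\,\|B_j(x^\circ)-a_j^0\|\in[\eta\ell/2,\ \eta/2].$$

The maps $B_j$ are Lipschitz, uniformly over payoffs in $[0,1]$. So one sufficiently fine finite net of rational, completely mixed profiles contains, for every stage game, a point $x$ with
$$5/m\le\|B_j(x)-x_j\|\le\eta-1/m\quad\text{for all }j.\tag{7}$$
Choose $P$ so that all candidates formed from this net and $m$ occur among $c_1,\dots,c_P$.

Consider an attempt whose candidate $(x,m)$ satisfies (7). With conditional probability at least $\ell^I$, every player departs from $a^0$ in its first trial period. Everyone is then on in block 1. If that block is typical, (6) and (7) show that it passes, so everyone is on in block 2. The same argument applies to each later block. By Lemma 1, the attempt lasts forever with conditional probability at least
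$$\ell^I\Big(1-\sum_{k\ge1}2^{-4N_k}\Big)\ge\ell^I/2.$$

Any $2^P$ consecutive attempts include one of this kind. Let $r_0$ be the attempt in progress at $h$. The probability that attempt $r_0+s2^P+1$ starts is at most $(1-\ell^I/2)^s$. Since $m_r\le m_1+r$, the lemma follows. ∎

### B.2 Proof of Lemma 4

Charge a faulty trial period to the attempt containing it. Charge a faulty ordinary period to the attempt that made its calendar entry.

If a reliable block passes, (6) and the test imply
$$3/m\le\|B_j(x)-x_j\|\le\eta+1/m\le2\eta\quad\text{for all }j.\tag{8}$$
Thus only unreliable blocks can make unsound entries.

Next suppose that an attempt reaches block $k\ge3$, and that blocks $k-2$ and $k-1$ are reliable. By (F2), block $k-2$ passed. Hence (8) holds and everyone is on in block $k-1$. By (6), that block has $\|f_j-x_j\|\ge2/m$ for all $j$. Everyone is therefore surprised in block $k-1$, *even if it fails the test*. So everyone is on in block $k$, and its trial periods are not faulty.

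The number of periods charged to an attempt is consequently at most
$$n_0+n_1+n_2+\sum_{k\text{ unreliable}}\big(M\lambda_k+n_{k+1}+n_{k+2}\big)\le7Dm^3+C_0\sum_{k\text{ unreliable}}2^{N_k}.$$
Blocks with $N_k<N_*$ contribute a bounded amount. Any other block that starts at or after $h$ is unreliable with conditional probability at most $2^{-4N_k}$. So, conditional on its start, a new attempt has expected charge at most $Cm^3$.

Only finitely many blocks start before the end of $h$. Treating all of them as unreliable adds a constant depending on $h$. Summing over attempts and applying Lemma 3 completes the proof. ∎

## Appendix C: Proof of Theorem 3

### C.1 Choice of the history

Let $\rho$ be player 1's prior. Write $\rho[h]$ and $\psi[h]$ for the products of the probabilities that these strategies give to player 2's actions along $h$. Positive prior probability on $\psi$ gives $\rho[h]\ge w\psi[h]$ for some $w>0$ and all $h$.

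On histories with $\psi[h]>0$, define
$$Z(h):=\frac{\rho[h]}{\psi[h]},\qquad z:=\inf_hZ(h)\ge w,\qquad X(h):=\frac{Z(h)}z-1.$$
Against $\psi$, under any strategy of player 1, $X$ is a nonnegative supermartingale. By Ville's maximal inequality, its probability of ever exceeding $c>0$ after $h$ is at most $X(h)/c$. Choose $h^\circ$ with $X(h^\circ)\le10^{-5}$.

If $X(h)\le10^{-2}$, every extension $h'$ of $h$ satisfies
$$\frac{\rho[h']}{\rho[h]}\ge0.99\,\frac{\psi[h']}{\psi[h]},\tag{9}$$
because $\rho[h']\ge z\psi[h']$. Thus, under any strategy of player 1, his subjective law of future play dominates $0.99$ times the law generated by $\psi$.

### C.2 Grabbing is exponentially unlikely

Fix $\tau\le1/100$ and take $L\ge100$. Choose $k$ with $5L\le2^k<10L$. Call a history *quiet* if the next period is in window $k$ and player 1 has not yet grabbed in that window.

Consider a quiet history with $X\le10^{-2}$. Against $\psi$, refraining forever earns $0.4$. Entropy is nonnegative, so (9) gives
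$$(1-\delta)Q_1[\text{refrain}]\ge0.39.$$
Against $\psi$, any strategy that grabs now earns at most
$$1/L+0.2+\delta^{2^k}\le0.22.$$
Passing to the subjective law adds at most $0.01$, and the perturbation adds at most $\tau\log2\le0.01$. Hence $(1-\delta)Q_1[\text{grab}]\le0.24$. The logit formula bounds the probability of grabbing by
$$p:=e^{-0.15L/\tau}.$$

Put $n:=\lceil e^{0.14L/\tau}\rceil$. Take $L$ large enough that $(n+\lceil L\rceil)p\le0.01$ and that $T_k$ exceeds both $n+\lceil L\rceil$ and the length of $h^\circ$. This is possible because $T_k\ge2^{25L^2}$.

### C.3 Counting unsettled histories

Let $h_t$ be quiet, with $t<T_k+n$ and $X(h_t)\le10^{-4}$. Under $(\sigma_1^*,\psi)$, the process $X$ subsequently exceeds $10^{-2}$ with probability at most $0.01$. By C.2, player 1 refrains throughout the next $\lceil L\rceil$ periods with probability at least $0.98$.

This event has the same probability against the fair coin, since $\psi$ agrees with the coin along it. Against the coin, his loss relative to always grabbing is therefore at least
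$$\tfrac15\cdot0.98\cdot(1-e^{-1})>\tfrac1{10}.$$
So $h_t$ is unsettled.

Starting from $h^\circ$, let $E$ be the event that, through time $T_k+n$, the history is consistent with $\psi$, the process $X$ stays at most $10^{-4}$, and player 1 does not grab in window $k$. Under $(\sigma_1^*,\psi)$, it has probability at least $0.9-np\ge1/2$. On $E$ there are at least $n$ unsettled histories.

Each history in $E$ contains at most $\sum_{k'<k}2^{k'}<10L$ punishment periods. In each of these the coin matches $\psi$ with probability $1/2$, and in all other periods the two strategies coincide. The actual probability of $E$ is thus at least $2^{-10L}/2$. Since $\tau\le1/100$,
$$K(h^\circ)\ge\tfrac12\,n\,2^{-10L}\ge\tfrac12\,e^{0.14L/\tau-7L}\ge\tfrac12\,e^{0.07L/\tau}\ge e^{L/(20\tau)}.\qquad∎$$

## References

[1] Abreu, D., and F. Gul (2000): "Bargaining and Reputation," Econometrica, 68, 85–117.

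[2] Amin, K., A. Rostamizadeh, and U. Syed (2013): "Learning Prices for Repeated Auctions with Strategic Buyers," Advances in Neural Information Processing Systems, 26.

[3] Blum, L., and M. Blum (1975): "Toward a Mathematical Theory of Inductive Inference," Information and Control, 28, 125–155.

[4] Foster, D. P., and H. P. Young (2001): "On the Impossibility of Predicting the Behavior of Rational Agents," Proceedings of the National Academy of Sciences, 98, 12848–12853.

[5] Foster, D. P., and H. P. Young (2003): "Learning, Hypothesis Testing, and Nash Equilibrium," Games and Economic Behavior, 45, 73–96.

[6] Fudenberg, D., and D. K. Levine (1989): "Reputation and Equilibrium Selection in Games with a Patient Player," Econometrica, 57, 759–778.

[7] Haghtalab, N., T. Lykouris, S. Nietert, and A. Wei (2022): "Learning in Stackelberg Games with Non-myopic Agents," ACM Conference on Economics and Computation.

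[8] Hörner, J., and S. Lovo (2009): "Belief-Free Equilibria in Games with Incomplete Information," Econometrica, 77, 453–487.

[9] Kakade, S. M. (2003): On the Sample Complexity of Reinforcement Learning. Ph.D. thesis, University College London.

[10] Kalai, E., and E. Lehrer (1993): "Rational Learning Leads to Nash Equilibrium," Econometrica, 61, 1019–1045.

[11] Kang, E. H. (2026): "Reasonably Reasoning AI Agents Can Avoid Game-Theoretic Failures in Zero-Shot, Provably," arXiv:2603.18563.

[12] Lai, T. L., and H. Robbins (1985): "Asymptotically Efficient Adaptive Allocation Rules," Advances in Applied Mathematics, 6, 4–22.

[13] Leike, J., and M. Hutter (2015): "Bad Universal Priors and Notions of Optimality," arXiv:1510.04931.

[14] Leike, J., J. Taylor, and B. Fallenstein (2016): "A Formal Solution to the Grain of Truth Problem," Conference on Uncertainty in Artificial Intelligence.

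[15] Nachbar, J. H. (1997): "Prediction, Optimization, and Learning in Repeated Games," Econometrica, 65, 275–309.

[16] Nachbar, J. H. (2005): "Beliefs in Repeated Games," Econometrica, 73, 459–480.

[17] Noguchi, Y. (2007): "Bayesian Learning with Bounded Rationality: Convergence to ε-Nash Equilibrium," Mimeo., Kanto Gakuin University.

[18] Noguchi, Y. (2015): "Bayesian Learning, Smooth Approximate Optimal Behavior, and Convergence to ε-Nash Equilibrium," Econometrica, 83, 353–373.

[19] Norman, T. W. L. (2022): "The Possibility of Bayesian Learning in Repeated Games," Games and Economic Behavior, 136.

[20] Schipper, B. C. (2022): "Strategic Teaching and Learning in Games," American Economic Journal: Microeconomics, 14(3).

[21] Wyeth, C., M. Hutter, J. Leike, and J. Taylor (2025): "Limit-Computable Grains of Truth for Arbitrary Computable Extensive-Form (Un)Known Games," arXiv:2508.16245.
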